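# Distributed Optimization with Accelerated Communication and Gradient Evaluations Nearly Linear in the Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks in which the convex cost of agent $i$ depends on only $k_i$ of the variables being optimized, and show that most local gradient evaluations can be skipped without slowing the network. Let $K=\sum_i k_i$, and suppose that the agents sharing each variable are joined by a tree of depth at most $d$. For smooth, strongly convex costs with condition number $\kappa$, we give a deterministic method that reduces a known bound on the initial error by a factor $\varepsilon$ in $O(d\sqrt\kappa\log(1/\varepsilon))$ rounds of neighbor communication. Over the entire run, agent $i$ evaluates its cost and gradient only $O(k_i\log(\kappa/\varepsilon)\log 2K)$ times. For Lipschitz convex costs, the method reaches relative accuracy $\varepsilon$ in $O(d\varepsilon^{-1}\log(1/\varepsilon))$ rounds with $O(k_i\log(1/\varepsilon)\log 2K)$ evaluations. The network is static and synchronous, and the problem constants are known. Local arithmetic, which includes $k_i$-dimensional integrals, is assumed exact and is not counted.

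***Keywords*** Distributed optimization, networked systems, event-triggered control, oracle complexity

## 1 Introduction

In many networked systems the number of variables grows with the number of agents, while each cost involves only a few of them. Droge, Kawashima and Egerstedt [1], following [2], adapted proportional-integral (PI) distributed optimization to this situation by letting each agent keep only the variables it needs. Related formulations appear in [3, 4]. This makes memory depend on the local dimension instead of the size of the network. We ask whether the same can be done for the number of times an agent must consult its cost. That number matters when an evaluation is a simulation, an experiment or a pass over local data.

Existing methods fall into two categories. Gradient methods, including PI methods [1, 2, 5], need only neighbor communication, but they evaluate gradients throughout the transient. The optimal dimension-free methods use order $\sqrt\kappa\log(1/\varepsilon)$ evaluations per agent for smooth, strongly convex costs [6], and order $\varepsilon^{-2}$ for nonsmooth costs [7, 8]. Cutting-plane methods [9] depend only logarithmically on conditioning and accuracy, but they pay for the dimension of the whole problem.

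The closest earlier work, by Dong, Jiang, Lee, Padmanabhan and Ye [10], belongs to the second category. They showed that $O(K\log(K/\varepsilon))$ evaluations suffice *in total* for Lipschitz costs. Their method is centralized and repeatedly solves a problem in all of the variables. They suggest thinking of the $i$th cost as receiving about $k_i$ evaluations, but their theorem bounds only the sum.

In this paper we obtain the benefits of both categories at once. Our method uses only neighbor communication and converges at the accelerated rate. *Every* agent makes a number of evaluations equal to its own dimension times logarithmic factors (Theorems 1 and 2). For bounded local dimension, this replaces $\sqrt\kappa$ and $\varepsilon^{-2}$ by logarithms. The total bound of [10] is recovered as well. For smooth, strongly convex costs and $d=1$, the number of rounds has optimal order at high accuracy (Proposition 1). These are statements about communication and evaluations only. As in the center-of-gravity method, the agents are assumed able to compute centroids exactly.

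Several ingredients are borrowed. The idea that an evaluation must improve either an inner or an outer model, as measured by volume, comes from [10], which uses the entropic barrier [11]. The underlying flow is a best-response dynamic with the duality gap as Lyapunov function, as in [12, 13]. Its time-stepping is optimistic, as in [14, 15]. Three things are new:

- a test that each agent checks alone, and whose firing guarantees progress;
- a local temperature that rises with each evaluation and limits the burden on any one agent;
- an averaging rule under which these unpredictable events do not destroy acceleration.

Section 2 gives the formulation and the idea of the method. Section 3 develops the rule used by a single agent. Section 4 connects the agents and proves the main theorems. Section 5 treats other classes of costs and gives two examples, and Section 6 concludes.

## 2 Preliminaries

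This section states the problem, describes the network, and presents an idealized flow that motivates the method. Norms are Euclidean and logarithms are natural.

### 2.1 Problem formulation

The $N$ agents seek to minimize

$$F(x)=\sum_{i=1}^N f_i(x_{S_i}),\qquad x\in\mathbb R^n, \tag{1}$$

where $x_{S_i}$ consists of the $k_i\ge1$ coordinates in $S_i$. Every coordinate belongs to some $S_i$, and $F^*$ denotes the minimum. Only agent $i$ has access to $f_i$. An *evaluation* at $y$ returns $f_i(y)$ and one subgradient at $y$.

**Assumption 1.** There are constants $0<\mu\le L$ and $\xi_i\ge0$ such that each $f_i:\mathbb R^{k_i}\to\mathbb R$ is convex and

$$\frac\mu2\|y-x\|^2\le f_i(y)-f_i(x)-\langle g,y-x\rangle\le\frac L2\|y-x\|^2+\xi_i$$

for all $x,y$ and all $g\in\partial f_i(x)$.

Write $\kappa=L/\mu$ and $\xi=\sum_i\xi_i$. The case $\xi=0$ is that of smooth, strongly convex costs. Allowing $\xi>0$, as in [16], will let us treat nonsmooth costs with the same proof.

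**Remark 1.** Dividing all costs by $\sqrt{\mu L}$, we may assume in Sections 3 and 4 that

$$\mu=\sigma,\qquad L=1/\sigma,\qquad \sigma=\kappa^{-1/2}.$$

All quantities measured in units of cost scale by the same factor, so the theorems are unaffected.

### 2.2 Networked multi-agent systems

The agents communicate in synchronous rounds over a fixed undirected graph. Let $I_j=\{i:j\in S_i\}$ be the set of agents that use variable $j$.

**Assumption 2.** For each $j$, the agents are given a rooted tree in the graph that contains $I_j$ and has depth at most $d$, where $d\ge1$.

Each agent keeps a version of its own variables. Stacking these gives $z=(z_1,\dots,z_N)\in\mathbb R^K$, and we put $f(z)=\sum_if_i(z_i)$. Let $V$ be the subspace on which all versions of each variable agree. Then (1) is the minimization of $f$ over $V$.

The orthogonal projection $P$ onto $V$ replaces the versions of each variable by their average. It can be applied in $2d$ rounds by sending sums up each tree and averages back down.

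Let $f^*$ be the convex conjugate of $f$, and let $z^*$ minimize $f$ over $V$. For $\lambda\in V^\perp$ we have $f^*(\lambda)\ge-f(z^*)$. Hence

$$f(z)+f^*(\lambda)\ \ge\ f(z)-F^*\ \ge\ 0\qquad(z\in V,\ \lambda\in V^\perp). \tag{2}$$

For $u=(a,b)\in\mathbb R^K\times\mathbb R^K$, define

$$Ju=\big((I-P)b,\ Pa\big).$$

This map takes values in $V^\perp\times V$ and satisfies

$$\|J\|\le1,\qquad\langle u,Ju\rangle=\langle a,b\rangle. \tag{3}$$

### 2.3 A flow that contracts the duality gap

Suppose for the moment that $f$ is smooth and completely known. Put $a=\nabla f^*(\lambda)$ and $b=\nabla f(z)$, and consider the following flow on $V^\perp\times V$:

$$\dot\lambda=(I-P)b-\lambda,\qquad\dot z=Pa-z.$$

In a PI method the multiplier integrates the disagreement between states. Here it is a leaky integral of the disagreement between gradients. By (3),

$$\frac{d}{dt}\big[f(z)+f^*(\lambda)\big]=-\big[f(z)+f^*(\lambda)\big]-\big[f(a)+f^*(b)-\langle a,b\rangle\big].$$

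The last bracket is nonnegative by Fenchel's inequality, so the duality gap decays exponentially.

This inequality is the only link between $f$ and $f^*$ that the argument needs, and it can be checked agent by agent. An agent may therefore work with lower models of $f_i$ and $f_i^*$ for as long as those models respect it. When they do not, the agent knows in advance that an evaluation will be informative.

### 2.4 Performance metrics

We measure the error $F(\hat x)-F^*$ of the output $\hat x$, the number of communication rounds, and the number $Q_i$ of evaluations made by agent $i$. Calculations that use only stored data are exact and free.

## 3 Event-triggered evaluation

This section concerns one agent, so the index $i$ is dropped. In particular $f$, $k$ and $\xi$ stand for $f_i$, $k_i$ and $\xi_i$.

We use three standard facts about probability densities on $\mathbb R^m$.

- **(F1)** If the density is proportional to $e^{-U}$ with $U$ $\gamma$-strongly convex, its covariance is at most $I/\gamma$ [17].
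- **(F2)** If the covariance is at most $cI$, the differential entropy is at most $\frac m2\log(2\pi ec)$, which is the value for a Gaussian.
- **(F3)** If the density is log-concave, every closed half-space containing the mean has probability at least $1/e$. This is Grünbaum's inequality; see [18].

### 3.1 Local models

The agent keeps a nonempty *record* of its evaluations $(y,f(y),g)$. For $u=(a,b)\in\mathbb R^{2k}$, define

$$M(u)=\max\Big[f(y)+\langle g,a-y\rangle+\frac\sigma2\|a-y\|^2\Big]+\max\Big[\langle b,y\rangle-f(y)+\frac\sigma2\|b-g\|^2\Big], \tag{4}$$

where each maximum is over the record. The function $M$ is $\sigma$-strongly convex and can only increase as the record grows.

By Assumption 1, the first maximum is at most $f(a)$. Taking conjugates in the upper inequality of Assumption 1 shows that the second is at most $f^*(b)+\xi$. Thus

$$M(a,b)\le f(a)+f^*(b)+\xi. \tag{5}$$

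The agent also keeps a *temperature* $T>0$. For $\beta\ge1$ and $W\in\mathbb R^{2k}$, define

$$\Phi(\beta,W)=T\log\left[\frac1\beta\Big(\frac{\sigma}{2\pi T}\Big)^{k}\int_{\mathbb R^{2k}}\exp\Big(\frac{\langle W,u\rangle-\beta M(u)}{T}\Big)\,du\right]. \tag{6}$$

Let $p$ be the probability density proportional to the integrand, and put

$$\bar u=(\bar a,\bar b)=\mathbb E_p[u],\qquad\bar v=\mathbb E_p[M]+T/\beta.$$

The integrals factor into integrals over $a$ and over $b$. None of these quantities requires an evaluation.

**Lemma 1.** For $\beta\ge1$ the following hold.

(a) $\Phi$ is jointly convex in $(\beta,W)$, with $\nabla_W\Phi=\bar u$ and $\partial_\beta\Phi=-\bar v$. For every $h$,
$$\Phi(\beta,W+h)\le\Phi(\beta,W)+\langle\bar u,h\rangle+\frac{\|h\|^2}{2\sigma\beta}.$$

(b) At no point $(\beta,W)$ does $\Phi$ increase when the record is enlarged or $T$ is raised.

(c) If $W=\beta(\lambda,x)$, then
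$$\Phi(\beta,W)\ge\beta\big(f(x)+f^*(\lambda)-2\xi\big)-(k+1)T\log(\kappa\beta).$$

*Proof.* (a) The logarithm of an integral of exponentials of affine functions is convex, and so is $-T\log\beta$. Differentiation gives the stated derivatives and $\nabla_W^2\Phi=\operatorname{Cov}(p)/T$. By (F1), $\operatorname{Cov}(p)\preceq (T/\sigma\beta)I$, which gives the inequality.

(b) Enlarging the record raises $M$ and so lowers $\Phi$. For the temperature, let $\operatorname{Ent}(p)$ be the differential entropy. By (F1) and (F2),

$$\partial_T\Phi=\operatorname{Ent}(p)-k\log\frac{2\pi eT}{\sigma}-\log\beta\le-(k+1)\log\beta\le0.$$

(c) Choose $a_0$ with $\lambda\in\partial f(a_0)$, choose $b_0\in\partial f(x)$, and set $u_0=(a_0,b_0)$. The function $f^*$ has a $(1/\sigma)$-Lipschitz gradient. Together with Assumption 1, this gives

$$f(a)\le\langle\lambda,a\rangle-f^*(\lambda)+\frac{\|a-a_0\|^2}{2\sigma}+\xi,\qquad f^*(b)\le\langle x,b\rangle-f(x)+\frac{\|b-b_0\|^2}{2\sigma}.$$

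By (5),

$$\langle W,u\rangle-\beta M(u)\ge\beta\big(f(x)+f^*(\lambda)-2\xi\big)-\frac{\beta\|u-u_0\|^2}{2\sigma}.$$

The resulting Gaussian integral equals $(2\pi\sigma T/\beta)^k$. Hence

$$\Phi\ge\beta\big(f(x)+f^*(\lambda)-2\xi\big)-T\big(k\log\kappa+(k+1)\log\beta\big),$$

which implies the claim. ∎

### 3.2 The evaluation rule

Fix $H\ge1$ such that $H\ge(k+1)\log(\kappa\beta)$ for every $\beta$ that will be used. The agent obeys the following rule.

> **Rule.** Whenever $\bar v\le\langle\bar a,\bar b\rangle$, evaluate $f$ at $\bar a$, add the result to the record, and multiply $T$ by $1+\frac1{10H}$. Recompute $\bar u$ and $\bar v$, and repeat until $\bar v>\langle\bar a,\bar b\rangle$.

**Lemma 2.** An application of the rule that makes one evaluation, starting at temperature $T$, lowers $\Phi$ at the current point by at least $0.45\,T$. It raises $2HT$ by $0.2\,T$.

*Proof.* On the epigraph $\{(u,v):v\ge M(u)\}$, consider the measure with density $\exp((\langle W,u\rangle-\beta v)/T)$. It is log-concave, its mass is $T/\beta$ times the integral in (6), and its centroid is $(\bar u,\bar v)$.

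Let $g$ be the subgradient returned at $\bar a$. In the two new terms of (4), the values $f(\bar a)$ cancel. The new model is therefore at least

$$\ell(u)=\langle g,a-\bar a\rangle+\langle b,\bar a\rangle .$$

Since $\ell(\bar u)=\langle\bar a,\bar b\rangle\ge\bar v$, the half-space $\{v\le\ell(u)\}$ contains the centroid. The new epigraph misses the interior of this half-space. By (F3), the mass is multiplied by at most $1-1/e$, so $\Phi$ falls by at least $T\log\frac e{e-1}\ge0.45\,T$.

By Lemma 1(b), raising the temperature afterwards cannot increase $\Phi$. The change in $2HT$ is immediate from the rule. ∎

Each evaluation thus pays for its own rise in temperature. This is what will bound the number of evaluations of each agent separately.

### 3.3 Motion between communications

Between communications, the agent moves along a segment

$$(\beta+s\alpha,\ W+s\alpha y),\qquad 0\le s\le1,$$

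with $\alpha>0$, and applies the rule at every $s$. With the record and $T$ fixed, $\bar v-\langle\bar a,\bar b\rangle$ is continuous in $s$, so the next event is well defined.

Only finitely many evaluations occur. To see this, let $M_0$ be the model at the start. Between events, Jensen's inequality gives

$$\frac{d\Phi}{ds}=\alpha\big(\langle y,\bar u\rangle-\bar v\big)\le\alpha\big(\langle y,\bar u\rangle-M_0(\bar u)\big)\le\alpha M_0^*(y)<\infty .$$

At events, $\Phi+2HT$ decreases by Lemma 2. So $\Phi+2HT$ is bounded above on the segment. By Lemma 1(c), $\Phi+HT$ is bounded below there. Hence $T$ is bounded, and so is the number of evaluations. The same argument applies at a single point.

Write $u(s)=(a(s),b(s))$, $v(s)$, $\Phi(s)$ and $T(s)$ for the values of $\bar u$, $\bar v$, $\Phi$ and $T$ after all evaluations at $s$ are complete. The agent will report the weighted average

$$\tilde u=\int u(s)\,d\nu(s):=\int_0^1\frac{1+s}2\,u(s)\,ds+\frac14u(1). \tag{7}$$

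Here $\nu$ is a probability measure on $[0,1]$. It leans toward the end of the segment, and this supplies the damping term in the next lemma. Define

$$r^2=\int_0^1\|u(s)-u(0)\|^2ds+\|u(1)-u(0)\|^2 .$$

**Lemma 3.** Along the segment,

$$\big[\Phi+2HT\big]_{s=0}^{s=1}\le\alpha\langle y,\tilde u\rangle-\alpha\int\langle a(s),b(s)\rangle\,d\nu(s)-\frac{\sigma\beta}8r^2 .$$

*Proof.* Put $\varphi(s)=\langle y,u(s)\rangle-v(s)$, and let $D(s)$ be the total downward jump of $\Phi$ on $(0,s]$. By Lemma 1(a),

$$\Phi(s)=\Phi(0)+\alpha\int_0^s\varphi-D(s). \tag{8}$$

Let $\Phi^{[s]}$ be the function (6) built from the record and temperature at $s$. For any $h$, Lemma 1(a) and (b) give

$$\Phi(0)+\langle u(0),h\rangle+\frac{\|h\|^2}{2\sigma\beta}\ \ge\ \Phi^{[0]}(\beta,W+h)\ \ge\ \Phi^{[s]}(\beta,W+h)\ \ge\ \Phi(s)-\alpha s\varphi(s)+\langle u(s),h\rangle .$$

The last step is the tangent inequality for $\Phi^{[s]}$ at $(\beta+s\alpha,W+s\alpha y)$. Take $h=\sigma\beta(u(s)-u(0))$ and use (8) to obtain

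$$\frac{\sigma\beta}2\|u(s)-u(0)\|^2\le\alpha s\varphi(s)-\alpha\int_0^s\varphi+D(s).$$

Integrate this over $s\in[0,1]$ and add the case $s=1$. Since $D$ is nondecreasing,

$$\frac{\sigma\beta}2r^2\le\alpha\varphi(1)-2\alpha\int_0^1(1-s)\varphi(s)\,ds+2D(1).$$

Adding one quarter of this inequality to (8) at $s=1$ gives

$$\Phi(1)-\Phi(0)+\frac{\sigma\beta}8r^2\le\alpha\int\varphi\,d\nu-\frac12D(1).$$

By Lemma 2, $2H(T(1)-T(0))\le\frac12D(1)$. Finally, the rule ensures that $v(s)>\langle a(s),b(s)\rangle$ for every $s$. ∎

## 4 Distributed optimization with event-triggered evaluation

We now couple the agents through $J$. Vectors without an agent index are aggregates, and agent $i$ holds its own $2k_i$ coordinates of each.

### 4.1 The algorithm

Choose a number of steps $m\ge1$ and an initial temperature $T_0>0$. Set

$$\delta=\frac\sigma{200},\qquad\beta_t=(1+\delta)^t,\qquad\alpha_t=\delta\beta_t,\qquad H_i=(k_i+1)\log(e\kappa\beta_m).$$

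**Initialization.** Each agent evaluates its cost at $0$ and sets $T_i=T_0$. Let $g^0$ be the aggregate subgradient, and put

$$W_0=Y_0=\big((I-P)g^0,\ 0\big).$$

Each agent applies the rule at $(\beta_0,W_0)$. The resulting aggregate mean is $\tilde u_{-1}$.

**Step $t=0,\dots,m-1$.**

1. Set $W_{t+1}=Y_t+\alpha_tJ\tilde u_{t-1}$.
2. Each agent moves from $(\beta_t,W_t)$ to $(\beta_{t+1},W_{t+1})$ as in Section 3.3 and forms its part of $\tilde u_t$ by (7).
3. Set $Y_{t+1}=Y_t+\alpha_tJ\tilde u_t$.

**Output.** Write $Y_m/\beta_m=(\hat\lambda,\hat z)$. Since $Y_m\in V^\perp\times V$, the versions in $\hat z$ agree and define a point $\hat x$.

### 4.2 Distributed implementation

Communication is needed only to compute $Pg^0$ and the vectors $J\tilde u_t$. The run therefore takes at most $2d(m+2)$ rounds. A message carries at most two numbers for each variable whose tree uses that link. Records, temperatures and the timing of evaluations never leave the agent.

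### 4.3 Convergence and number of evaluations

Define

$$\Delta_0=\frac{\|Pg^0\|^2}{2\mu},\qquad H_\Sigma=\sum_iH_i,\qquad\Theta=\Delta_0+2T_0H_\Sigma .$$

Strong convexity gives $F(0)-F^*\le\Delta_0$. When $\xi=0$, smoothness gives $\Delta_0\le\kappa(F(0)-F^*)$.

**Theorem 1.** Under Assumptions 1 and 2, for every $m\ge1$ and $T_0>0$,

$$F(\hat x)-F^*\le\frac\Theta{\beta_m}+2\xi .$$

Moreover, with $\Theta'=\Theta+2\beta_m\xi$,

$$Q_i\le1+11H_i\log\frac{\Theta'}{H_iT_0}\quad\text{for every }i,\qquad\quad\sum_iQ_i\le N+11H_\Sigma\log\frac{\Theta'}{H_\Sigma T_0}.$$

*Proof.* We use the Lyapunov function

$$\mathcal V_t=\sum_i(\Phi_i+2H_iT_i),$$

taken at $(\beta_t,W_t)$ after all evaluations at that point. Let $u_t$ be the aggregate mean there.

*Initial value.* After its first evaluation, agent $i$ has the quadratic model

$$M(a,b)=\langle g_i^0,a\rangle+\frac\sigma2\|a\|^2+\frac\sigma2\|b-g_i^0\|^2 .$$

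A Gaussian integral gives $\Phi_i=\|(Pg^0)_i\|^2/(2\sigma)$ at $(1,W_0)$. Further evaluations lower $\Phi_i+2H_iT_i$ by Lemma 2. Hence $\mathcal V_0\le\Theta$.

*One step.* Let $r_t^2$ be the sum over the agents of $r^2$ in step $t$. Put $e_t=\tilde u_t-\tilde u_{t-1}$ for $t\ge0$, and set $e_{-1}=0$ and $r_{-1}=0$. The definition of $\nu$ gives $\int\|u(s)-u_t\|^2d\nu\le r_t^2$. Together with $\|u_{t+1}-u_t\|\le r_t$ and $\tilde u_{-1}=u_0$, this implies

$$\|\tilde u_t-u_t\|\le r_t,\qquad\|\tilde u_t-u_{t+1}\|\le2r_t,\qquad\|e_t\|\le r_t+2r_{t-1}. \tag{9}$$

Write $\tilde u_t=(\tilde a,\tilde b)$. By (3),

$$\int\langle a,b\rangle\,d\nu=\langle\tilde u_t,J\tilde u_t\rangle+\int\langle a-\tilde a,b-\tilde b\rangle\,d\nu\ \ge\ \langle\tilde u_t,J\tilde u_t\rangle-\frac12r_t^2 .$$

Since $W_{t+1}=Y_{t+1}-\alpha_tJe_t$, we also have

$$W_{t+1}-W_t=\alpha_tJ\tilde u_t+J(\alpha_{t-1}e_{t-1}-\alpha_te_t).$$

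Summing Lemma 3 over the agents therefore yields

$$\mathcal V_{t+1}-\mathcal V_t\le\big\langle\tilde u_t,\,J(\alpha_{t-1}e_{t-1}-\alpha_te_t)\big\rangle+\Big(\frac{\alpha_t}2-\frac{\sigma\beta_t}8\Big)r_t^2. \tag{10}$$

*Summation.* Over $t=0,\dots,m-1$, the inner products in (10) add up to

$$\sum_{t=0}^{m-2}\alpha_t\langle e_{t+1},Je_t\rangle-\alpha_{m-1}\langle\tilde u_{m-1},Je_{m-1}\rangle .$$

Because $\alpha_t$ increases and $\|J\|\le1$, the first sum is at most $\sum_{t<m}\alpha_t\|e_t\|^2$.

Let $\hat{\mathcal V}$ be $\sum_i(\Phi_i+2H_iT_i)$ with the final records and temperatures, but taken at $(\beta_m,Y_m)$. We have $Y_m=W_m+\alpha_{m-1}Je_{m-1}$ and $\alpha_{m-1}\le\sigma\beta_m$. So Lemma 1(a) gives

$$\hat{\mathcal V}\le\mathcal V_m+\alpha_{m-1}\langle u_m,Je_{m-1}\rangle+\frac{\alpha_{m-1}}2\|e_{m-1}\|^2 .$$

By (9),

$$\langle u_m-\tilde u_{m-1},Je_{m-1}\rangle\le2r_{m-1}^2+\frac12\|e_{m-1}\|^2 .$$

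Combining these bounds,

$$\hat{\mathcal V}-\mathcal V_0\le2\sum_{t<m}\alpha_t\|e_t\|^2+\sum_{t<m}\Big(\frac52\alpha_t-\frac{\sigma\beta_t}8\Big)r_t^2 .$$

Again by (9), $\|e_t\|^2\le5(r_t^2+r_{t-1}^2)$. Thus

$$\sum_{t<m}\alpha_t\|e_t\|^2\le5(2+\delta)\sum_{t<m}\alpha_tr_t^2\le10.5\sum_{t<m}\alpha_tr_t^2 .$$

It follows that

$$\hat{\mathcal V}-\mathcal V_0\le\Big(23.5\,\delta-\frac\sigma8\Big)\sum_{t<m}\beta_tr_t^2\le0 .$$

*Conclusion.* Apply Lemma 1(c) to each agent at $(\beta_m,Y_m)$, and then use (2). This gives

$$\beta_m\big(F(\hat x)-F^*\big)+\sum_iH_iT_i\le\Theta+2\beta_m\xi=\Theta'. \tag{11}$$

Both terms on the left are nonnegative. The first yields the error bound.

For the second, the final temperature is $T_i=T_0(1+\frac1{10H_i})^{Q_i-1}$, and $\log(1+\frac1{10H_i})\ge\frac1{11H_i}$. Hence

$$Q_i-1\le11H_i\log(T_i/T_0).$$

Now (11) gives $T_i\le\Theta'/H_i$, which proves the bound on $Q_i$. The bound on $\sum_iQ_i$ follows from (11) and Jensen's inequality with weights $H_i/H_\Sigma$. ∎

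Theorem 1 holds for every $T_0$. The next theorem makes a convenient choice.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that the agents know $\mu$, $L$, $N$, $K$ and a positive bound $E\ge\Delta_0$. Let $0<\varepsilon\le\frac12$ and $\xi\le\varepsilon E/4$. Take the least $m$ with $\beta_m\ge6/\varepsilon$, and take $T_0=E/H_\Sigma$.

Then $F(\hat x)-F^*\le\varepsilon E$ after $O(d\sqrt\kappa\log(1/\varepsilon))$ rounds, and

$$Q_i\le1+11(k_i+1)\log\frac{20\kappa}\varepsilon\,\log(7K)\quad\text{for every }i,\qquad\quad\sum_iQ_i=O\Big(K\log\frac\kappa\varepsilon\Big).$$

The implied constants are absolute.

*Proof.* We have $m\le1+201\sqrt\kappa\log(6/\varepsilon)$ and $\beta_m\le6.03/\varepsilon$. Hence

$$H_i\le(k_i+1)\log(20\kappa/\varepsilon),\qquad\Theta\le3E,\qquad\Theta'\le7E .$$

Also $H_\Sigma/H_i=(K+N)/(k_i+1)\le K$. Substitute these in Theorem 1. ∎

**Remark 2.** The analysis uses only that $P$ is an orthogonal projection. It applies to any subspace constraint $z\in V$, at the cost of $m+2$ applications of $J$ or $P$. The quantities $E$ and $K$ may be replaced by crude upper bounds, since they enter the counts only through logarithms.

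## 5 Other classes of costs

Section 4 requires every local cost to be strongly convex. We now remove this requirement in two ways and then give examples. Assumption 2 remains in force, and the constants in each statement are known to the agents.

### 5.1 Nonsmooth convex costs

**Corollary 1.** Let each $f_i$ be convex and $B_i$-Lipschitz, and let $B^2\ge\sum_iB_i^2$. Suppose that (1) has a minimizer $x^*$ with $\sum_i\|x^*_{S_i}\|^2\le R^2$, where $B,R>0$.

For $0<\varepsilon\le\frac12$, a point with $F(\hat x)-F^*\le\varepsilon BR$ is found in $O(d\varepsilon^{-1}\log(1/\varepsilon))$ rounds, with

$$Q_i=O\big(k_i\log(1/\varepsilon)\log2K\big)\quad\text{for every }i,\qquad\quad\sum_iQ_i=O\big(K\log(1/\varepsilon)\big).$$

*Proof.* Add $\frac\mu2\|\cdot\|^2$ to each cost, with $\mu=\varepsilon B/R$. This raises the minimum by at most $\varepsilon BR/2$. Put $L'=16B/(\varepsilon R)$. The original costs satisfy

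$$f_i(y)-f_i(x)-\langle g,y-x\rangle\le2B_i\|y-x\|\le\frac{L'}2\|y-x\|^2+\frac{2B_i^2}{L'} .$$

The new costs therefore satisfy Assumption 1 with

$$\kappa=1+16/\varepsilon^2,\qquad\xi\le\varepsilon BR/8,\qquad\Delta_0\le E:=BR/(2\varepsilon).$$

Apply Theorem 2 with $\varepsilon^2$ in place of $\varepsilon$. The error for the new costs is at most $\varepsilon^2E=\varepsilon BR/2$. ∎

A single agent minimizing its own $k$-dimensional Lipschitz cost deterministically needs $\Omega(k\log(1/\varepsilon))$ evaluations in the worst case, once $\varepsilon$ is small relative to $k$ [9]. In that regime, coordinating with an entire network costs an agent at most a further factor $O(\log2K)$.

The normalization of the error in [10] differs from ours by at most a factor $N$. The total in Corollary 1 therefore matches their $O(K\log(K/\varepsilon))$.

### 5.2 Strong convexity of the sum only

In [1], strict convexity is asked only of the sum. The following is the quantitative counterpart.

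**Corollary 2.** Let each $f_i$ be convex with an $L$-Lipschitz gradient. Suppose that $f$ restricted to $V$ is $\mu$-strongly convex, and put $\kappa=1+L/\mu$. Let $F(0)-F^*\le E$ and $0<\varepsilon\le\frac12$.

Then error $\varepsilon E$ is reached in $O(d\sqrt\kappa\log\kappa\log(1/\varepsilon))$ rounds, with

$$Q_i=O\big(k_i\log\kappa\,\log(1/\varepsilon)\log2K\big)\quad\text{for every }i .$$

*Proof.* Suppose that $z\in V$ has error at most $\Delta$. Consider the costs $f_i(z_i+\cdot)+\frac\mu2\|\cdot\|^2$, which satisfy Assumption 1 with condition number $\kappa$ and $\xi=0$.

Their minimum over $V$ is at most $F^*+\Delta/2$. This follows by testing the point $(z^*-z)/2$ and using strong convexity on $V$. Their initial quantity is

$$\Delta_0=\frac{\|P\nabla f(z)\|^2}{2\mu}\le\kappa\Delta .$$

Theorem 2, with bound $\kappa\Delta$ and accuracy $1/(4\kappa)$, therefore produces a point with error at most $3\Delta/4$. Repeat this $O(\log(1/\varepsilon))$ times. ∎

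### 5.3 Line example

The classical chain argument [19, 20] shows that the number of rounds in Theorem 2 has optimal order for $d=1$ and high accuracy. This holds even if evaluations and message sizes are unlimited.

**Proposition 1.** Let $\kappa\ge4$ and $2\le N<\frac{\sqrt\kappa}8\log\frac1{\kappa^2\varepsilon}$. On a line of $N$ agents there are two problems with $k_i=2$, $d=1$, $\xi=0$, condition number $\kappa$ and $\Delta_0=\frac12$, with the following property. Every deterministic method, with each variable reported by an agent that uses it, needs at least $N-1$ rounds to reach error $\varepsilon\Delta_0$ on both.

*Proof.* The variables are $x_0,\dots,x_N$, and

$$f_i=\frac12(x_{i-1}^2+x_i^2)+\frac{\kappa-1}4(x_{i-1}-x_i)^2 .$$

Agent $1$ has the additional term $-\theta x_0$, with $\theta=\pm1$.

Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The optimality conditions give $x_j^*=\theta c(q^j+q^{2N-j})$ for some $c>0$. The condition at $j=0$ gives $|x_0^*|\ge1/\kappa$. Hence $|x_N^*|\ge q^N/\kappa$.

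With fewer than $N-1$ rounds, the value that agent $N$ reports for $x_N$ cannot depend on $\theta$. For one of the two signs the error is then at least

$$\frac12|x_N^*|^2\ge\frac{e^{-8N/\sqrt\kappa}}{2\kappa^2}>\varepsilon\Delta_0 . \qquad ∎$$

### 5.4 Ring example

In the ring of [1], each agent uses its own variable and those of its two neighbors. Thus $k_i=3$, $K=3N$ and $d=1$. Replace the quadratic costs used there by arbitrary smooth, strongly convex costs with condition number $\kappa$.

By Theorem 2, the ring settles in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, whatever its size. Each agent evaluates its cost $O(\log(\kappa/\varepsilon)\log N)$ times. For large $\kappa$, with $N$ polynomial in $\kappa$, each agent therefore makes no evaluation in almost every round.

## 6 Conclusion

When each agent keeps only the variables it uses, the number of times it must evaluate its cost is governed, up to logarithms, by the number of those variables. This can be achieved without a coordinator and at the accelerated communication rate. Each agent runs on its own models and evaluates its cost only when those models contradict Fenchel's inequality.

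The gain over accelerated gradient methods appears when $k_i$, multiplied by the logarithmic factors, is small compared with $\sqrt\kappa$. We have not analyzed approximate computation of the local integrals. We also do not know whether the factor $\log2K$ is necessary for the busiest agent.
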